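# Collapse and Condensation of Score-Based Generative Models Retrained on Their Own Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based generative model starts its reverse process from a Gaussian prior, which differs from the terminal law of the forward process. The resulting error is usually regarded as harmless, because the reverse process contracts it. We determine what this error alone does when the model is repeatedly retrained on a mixture of real data, in proportion $\alpha$, and its own samples. We use the forward processes and the prior of Gao, Nguyen and Zhu, with exact scores and no discretization. For every training distribution, the model reweights it by a log-concave function. If $\alpha=0$, generation $n$ shrinks to the origin at the exact rate $n^{-1/4}$, with a universal Gaussian profile. If $\alpha>0$, the generations converge, and the limit can have one atom. This never happens in dimension $d\le2$. In dimension $d\ge3$ the atom has mass $1-\Theta(\sqrt\alpha)$ for small $\alpha$. For centered, smooth, strongly log-concave data in high dimension, we find the sharp time horizon at which the atom appears and its limiting mass. There is a range of horizons in which the first model has vanishing 2-Wasserstein error, while for every fixed $\alpha<1$ the limiting model outputs a single point with probability tending to one.

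## 1 Introduction

A diffusion model generates data by undoing a process that turns data into noise (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021). Gao, Nguyen and Zhu (2025) analyze such models for the class of forward processes

$$
d\mathbf x_t=-f(t)\mathbf x_t\,dt+g(t)\,d\mathbf B_t,\qquad \mathbf x_0\sim p_0,\quad 0\le t\le T, \tag{1.1}
$$

in $\mathbb R^d$, where $f,g\ge0$ are continuous. With $p_t$ the law of $\mathbf x_t$, samples are produced by the reverse SDE

$$
d\mathbf z_t=\big[f(T-t)\mathbf z_t+g(T-t)^2\nabla\log p_{T-t}(\mathbf z_t)\big]dt+g(T-t)\,d\bar{\mathbf B}_t . \tag{1.2}
$$

Started from $p_T$, this equation returns $p_0$. Since $p_T$ is unknown, they start it from the law of the injected noise,

$$
\mathbf z_0\sim\hat p_T:=\mathcal N\Big(0,\int_0^Te^{-2\int_t^Tf(s)ds}g(t)^2dt\cdot I\Big). \tag{1.3}
$$

This prior makes sense for variance exploding (VE) and variance preserving (VP) models alike. For $m_0$-strongly log-concave data, they prove

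$$
\mathcal W_2(\mathcal L(\mathbf z_T),p_0)\le\frac{\|\mathbf x_0\|_{L_2}}{1+m_0\tau},\qquad \tau:=\int_0^Te^{2\int_0^tf(s)ds}g(t)^2dt . \tag{1.4}
$$

This is the first term of their main bound, with the contraction rate integrated. It says that the reverse process largely forgets its prior.

The prior (1.3) has a feature that plays no role in (1.4). It is exactly the right terminal law for one data set, the single point $0$. Generated samples now find their way into the training sets of later models, so we ask the following question.

*When a model is retrained on its own output, does it keep forgetting the prior, or does the prior eventually impose that one-point data set? Does a steady supply of real data prevent this?*

We answer it for every forward process (1.1), with all other sources of error removed.

**Our Contributions.**

- We show that for every training distribution, $\mathcal L(\mathbf z_T)$ is that distribution multiplied by a log-concave function (Proposition 1). No convexity of the data is needed.

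- Without real data, generation $n$ is asymptotically $\mathcal N(0,\tau(2n)^{-1/2}I)$ (Theorem 2). The data only need a positive continuous density near the origin. Neither the profile nor the constant depends on them.

- With a fraction $\alpha>0$ of real data, we prove global convergence and describe the limit. It is a reweighting of $p_0$ plus at most one atom. The atom is absent if $d\le2$. If $d\ge3$, it has mass $1-\Theta(\sqrt\alpha)$ as $\alpha\to0$, for every finite horizon (Theorem 3).

- For centered, smooth, strongly log-concave data with covariance $\Sigma$, we find the phase diagram as $d\to\infty$ (Theorem 4). An atom of non-vanishing mass appears exactly below the critical value
$$
\tau_c=\frac{\|\Sigma\|_F}{\sqrt{2\log(1/(1-\alpha))}}\asymp\sqrt d . \tag{1.5}
$$
One generation is already accurate when $\tau\gg d^{1/4}$ (Proposition 5). For $d^{1/4}\ll\tau\ll d^{1/2}$, an asymptotically exact model therefore collapses completely under retraining, even with 99% real data. Slightly more than $d\log d$ generations suffice (Proposition 6).

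### 1.1 Related Work

Convergence analyses of diffusion models bound the error caused by the prior in a single run. See Chen et al. (2023), Gao et al. (2025), Arsenyan et al. (2025) and Koike (2026), and see Strasman et al. (2026) for a study of forgetting. For Gaussian data this error can be computed exactly (Pierret and Galerne, 2025; Perbost et al., 2026). Lin et al. (2024) observed that a finite terminal noise level restricts generated images to medium brightness. These works do not iterate the model.

The degradation of models trained on generated data was described by Shumailov et al. (2024) and Alemohammad et al. (2024). Bertrand et al. (2024) prove local stability for parametric models with enough real data. Fu et al. (2024) give total variation upper bounds across generations. Ferbach et al. (2024) study reweighting by a fixed external reward.

The closest work is Khelifa et al. (2026). They also use exact scores and a fixed fraction of real data, and they isolate the error from stopping the reverse process early. Their recursion is affine and converges geometrically, and it smooths the data. The error from the prior gives a nonlinear recursion that concentrates the data. To our knowledge, neither its collapse law nor its phase transition has been identified before.

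Our recursion is known in other fields, and we use several ideas from them. For $\alpha=0$ it is the Richardson–Lucy, or EM, iteration for deconvolving the image of a point source (Richardson, 1972; Lucy, 1974). For $\alpha>0$ it is a continuous version of a regularized iteration of Byrne (1993). Lemma 7(a) is the usual descent property of EM. Proposition 11 adapts an inequality of Csiszár and Tusnády (1984), and the first-order condition in Proposition 10 is of the kind used by Lindsay (1983). The equation for the limit resembles the selection–mutation model of Kingman (1978), in which mass can condense at the largest fitness; see also Dereich and Mörters (2013). In Kingman's model the fitness is given. Here it depends on the whole current distribution, and most of our work goes into controlling its curvature.

**Notations.** We write $\gamma_\tau=\mathcal N(0,\tau I)$, $\gamma=\gamma_1$, and $\xi$ for a vector with law $\gamma$. A measure and its density share a symbol. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. We write $\mathrm{KL}$ for relative entropy, $\mathcal W_2$ for the 2-Wasserstein distance, and $\bar\alpha=1-\alpha$. Positive constants $c,C$ may change from line to line.

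## 2 Preliminaries on Diffusion Models and Retraining

**Forward process and reverse process.** Assume $\tau>0$, and let the model be trained on a probability measure $q$ in place of $p_0$. Solving (1.1) shows that $e^{\int_0^Tf}\mathbf x_T=\mathbf x_0+\sqrt\tau\,\xi$, with $\xi$ independent of $\mathbf x_0$. The same rescaling turns $\hat p_T$ into $\gamma_\tau$.

By time reversal (Anderson, 1982), the SDE (1.2) carries a starting point $y$ to the conditional law of $\mathbf x_0$ given $\mathbf x_T=y$. If the score is singular at time zero, $\mathbf z_T$ is understood as a limit. Bayes' rule now gives the law of $\mathbf z_T$:

$$
\mathcal Gq=w_q\,q,\qquad w_q(x):=\int\gamma_\tau(y-x)\,\frac{\gamma_\tau(y)}{(q*\gamma_\tau)(y)}\,dy . \tag{2.1}
$$

Thus $f$, $g$ and $T$ matter only through $\tau$.

**Retraining.** Fix $\alpha\in[0,1)$. The first model is trained on $q_0=p_0$. Each later model is trained on real data and on the output of its predecessor:

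$$
\nu_{n+1}=\mathcal Gq_n,\qquad q_{n+1}=\alpha p_0+\bar\alpha\,\nu_{n+1}. \tag{2.2}
$$

We call $\nu_n$ the $n$-th generation. The recursion decreases the functional

$$
\mathcal F(q):=\alpha\,\mathrm{KL}(p_0\|q)+\bar\alpha\,\mathrm{KL}(\gamma_\tau\|q*\gamma_\tau), \tag{2.3}
$$

whose first term is omitted when $\alpha=0$. The second term rewards training sets for which the prior is correct.

## 3 Main Results

### 3.1 Assumptions

We use three assumptions of increasing strength.

**Assumption 1.** In a neighborhood of the origin, $p_0$ has a positive continuous density.

**Assumption 2.** $p_0$ has a positive continuous density on $\mathbb R^d$.

**Assumption 3.** $p_0$ has mean zero, and $-\log p_0$ is $m_0$-strongly convex with $L_0$-Lipschitz gradient.

The first two impose no convexity or moment condition. The third is the assumption on the data in Gao et al. (2025), together with centering.

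### 3.2 Main Theorems

We begin with one generation.

**Proposition 1.** *For every probability measure $q$, the function $w_q$ is positive and smooth, and*
$$
0\preceq-\nabla^2\log w_q\preceq\tau^{-1}I .
$$
*The first inequality is strict unless $q$ is supported on an affine hyperplane.*

Without real data, these log-concave factors accumulate.

**Theorem 2.** *Suppose that Assumption 1 holds and $\alpha=0$. If $X_n\sim\nu_n$, then*
$$
\frac{(2n)^{1/4}}{\sqrt\tau}\,X_n\longrightarrow\mathcal N(0,I)
$$
*in total variation and in $\mathcal W_2$.*

With real data, the outcome depends on the dimension.

**Theorem 3.** *Suppose that Assumption 2 holds and $\alpha\in(0,1)$.*

*(i) The functional $\mathcal F$ has a unique minimizer $q_*$. The function $w_*=w_{q_*}$ satisfies $\bar\alpha w_*\le1$ and has a unique maximizer $x_*$. We have $\mathcal F(q_n)-\mathcal F(q_*)=O(n^{-1}\log n)$, and $\nu_n$ converges in $\mathcal W_2$ to*
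$$
\nu_*=\frac{\alpha w_*}{1-\bar\alpha w_*}\,p_0+\kappa\,\delta_{x_*} \tag{3.1}
$$
*for some $\kappa\in[0,1)$.*

*(ii) If $d\le2$, then $\kappa=0$. In every dimension, $\kappa=0$ when $\alpha$ is close enough to $1$.*

*(iii) If $d\ge3$, there are $c,C,\alpha_0>0$, depending on $p_0$ and $\tau$, such that*
$$
c\sqrt\alpha\le1-\kappa\le C\sqrt\alpha\qquad\text{for all }\alpha\le\alpha_0 .
$$

We speak of *condensation* when $\kappa>0$. Every generation has a positive density, so the atom appears only in the limit.

The inequality $\bar\alpha w_*(0)\le1$ explains the mechanism. It is equivalent to $\chi^2(\gamma_\tau\|q_**\gamma_\tau)\le\alpha/\bar\alpha$. The loop changes the training set until the prior is nearly correct for it. Reweighting $p_0$ can create at most a singularity of order $|x-x_*|^{-2}$. For $d\ge3$ such a singularity holds only a limited mass, and the excess goes into the atom.

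In high dimension the transition can be located exactly.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $m_0,L_0>0$. For each $d$, let $p_0$ satisfy Assumption 3 and have covariance $\Sigma$, and let $\tau\ge1$. Suppose that, as $d\to\infty$,*
$$
\frac{\|\Sigma\|_F^2}{2\tau^2}\to\lambda\in[0,\infty].
$$
*Then $\|\nu_*-(1-\kappa)p_0-\kappa\delta_{x_*}\|_{\rm TV}\to0$, and $\kappa$ has the following limit.*

*(i) If $\lambda\le\log(1/\bar\alpha)$, then $\kappa\to0$.*

*(ii) If $\log(1/\bar\alpha)<\lambda<\infty$, then $\kappa$ tends to the unique solution $\kappa_\infty\in(0,1)$ of*
$$
\mathbb E\left[\frac{\bar\alpha}{\bar\alpha\kappa_\infty+(1-\bar\alpha\kappa_\infty)\,e^{\sqrt\lambda N-\lambda/2}}\right]=1,\qquad N\sim\mathcal N(0,1). \tag{3.2}
$$

*(iii) If $\lambda=\infty$, then $\kappa\to1$.*

In this regime the limiting model either draws an essentially perfect sample or returns the point $x_*$. The probabilities depend on the data only through $\|\Sigma\|_F$.

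### 3.3 Examples

For Gaussian data and $\alpha=0$, the recursion is explicit. The map $\mathcal G$ sends $\mathcal N(0,sI)$ to $\mathcal N(0,s'I)$ with $s'=s-s^3/(s+\tau)^2$. For small $s$, each step increases $s^{-2}$ by about $2/\tau^2$. Hence the variance is asymptotic to $\tau/\sqrt{2n}$, in agreement with Theorem 2.

Table 1 converts (1.5) into a critical horizon $T_c$ for several of the forward processes considered by Gao et al. (2025). Each entry follows by evaluating the integral in (1.4).

| $f$ | $g$ | $\tau$ | $T_c$, to leading order |
|---|---|---|---|
| $0$ | $ae^{bt}$ | $a^2(e^{2bT}-1)/(2b)$ | $(\log d)/(4b)$ |
| $0$ | $a$ | $a^2T$ | $\tau_c/a^2$ |
| $b/2$ | $\sqrt b$ | $e^{bT}-1$ | $(\log d)/(2b)$ |
| $(b+at)/2$ | $\sqrt{b+at}$ | $e^{bT+aT^2/2}-1$ | $\sqrt{(\log d)/a}$ |
| $ae^{bt}/2$ | $\sqrt a\,e^{bt/2}$ | $e^{a(e^{bT}-1)/b}-1$ | $(\log\log d)/b$ |

*Table 1: Critical horizons for condensation under the prior (1.3).*

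### 3.4 Discussions

Theorem 4 raises three questions.

1. When the loop collapses, was the first model already inaccurate?
2. Does the collapse take exponentially many generations?
3. Is a horizon chosen from (1.4) safe?

The answer to the first is no. For centered data, the contraction factor in (1.4) can be squared.

**Proposition 5.** *Under Assumption 3,*
$$
\mathcal W_2(\nu_1,p_0)\le\frac{4\|\mathbf x_0\|_{L_2}}{m_0\tau(1+m_0\tau)} .
$$

Since $\|\mathbf x_0\|_{L_2}^2\le d/m_0$, the error of the first generation tends to zero when $\tau\gg d^{1/4}$. Theorem 4(iii) applies whenever $1\le\tau\ll d^{1/2}$. An accurate first generation therefore does not certify stability under retraining.

The answer to the second question is also no, although $p_0$ gives exponentially small mass to the region where the samples end up.

**Proposition 6.** *In the setting of Theorem 4(iii), let $n=n(d)$ satisfy $n/(d\log d)\to\infty$. Then $\nu_n(\{|x|^2\le\epsilon d\})\to1$ for every $\epsilon>0$. In contrast, $p_0(\{|x|^2\le\epsilon d\})\le(eL_0\epsilon)^{d/2}$.*

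For the third question, take standard Gaussian data. The bound (1.4) gives accuracy $\epsilon$ at $\tau=\sqrt d/\epsilon$, and then $\lambda=\epsilon^2/2$. By Theorem 4, the mass of the atom vanishes as $d\to\infty$ if and only if $\alpha\ge1-e^{-\epsilon^2/2}$. The horizon from (1.4) is longer than one run needs, but its dependence on $d$ is exactly what retraining needs.

## 4 Analysis: Proofs of the Main Results

Throughout the proofs we measure lengths in units of $\sqrt\tau$, so that $\gamma_\tau$ becomes $\gamma$. Define
$$
k(x,y)=e^{x\cdot y-|x|^2/2},\qquad Z_q(y)=\int k(x,y)\,q(dx),\qquad q^y=\frac{k(\cdot,y)\,q}{Z_q(y)} .
$$
Then $q*\gamma=Z_q\gamma$. The mean and covariance of $q^y$ are $\mu_q(y)=\nabla\log Z_q(y)$ and $\Gamma_q(y)=\nabla^2\log Z_q(y)$. Moreover,
$$
w_q(x)=\mathbb E\frac{k(x,\xi)}{Z_q(\xi)}=\mathbb E\frac1{Z_q(x+\xi)} .
$$
We set
$$
U_q=-\log w_q,\qquad F(q)=\mathrm{KL}(\gamma\|q*\gamma)=-\mathbb E\log Z_q(\xi),\qquad \rho_{q,x}(y)=\frac{\gamma(y-x)}{Z_q(y)\,w_q(x)} .
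$$
The last expression is a probability density. Subscripts $n$ and $*$ stand for $q_n$ and $q_*$, so the subscript $0$ refers to $p_0$. We have $q_n=h_np_0$, where
$$
h_0=1,\qquad h_{n+1}=\alpha+\bar\alpha w_nh_n .
$$

If $q(B_R)\ge1/2$, then
$$
\tfrac12e^{-R|y|-R^2/2}\le Z_q(y)\le e^{|y|^2/2},\qquad\int|x|^2q^y(dx)\le C_R(1+|y|^2). \tag{4.1}
$$
The last bound holds because $k(x,y)/Z_q(y)\le2e^{R^2/2-|x|^2/4}$ when $|x|\ge4|y|+4R$. These estimates show that $F(q)$ is finite, and they justify the differentiations under the integral sign below.

We use the following standard facts about a probability density $p=e^{-V}$; see Brascamp and Lieb (1976), Otto and Villani (2000) and Bakry et al. (2014).

- If $V$ is $C^2$ with $\nabla^2V\succ0$, then $\operatorname{Cov}(p)\preceq\int(\nabla^2V)^{-1}dp$. This is the Brascamp–Lieb inequality.
- If $V$ is strongly convex and $\nabla V$ is $L$-Lipschitz, then $\operatorname{Cov}(p)\succeq I/L$. This follows from the Cramér–Rao inequality.
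- If $V$ is $m$-strongly convex, then

$$
\operatorname{Var}_p\phi\le\frac1m\int|\nabla\phi|^2dp,\qquad
\int e^{\phi-\int\phi\,dp}dp\le e^{\operatorname{Lip}(\phi)^2/(2m)},\qquad
\mathcal W_2(p',p)\le\frac1m\Big\|\nabla\log\frac{p'}p\Big\|_{L^2(p')}. \tag{4.2}
$$

### 4.1 Proof of Proposition 1

Write $\rho=\rho_{q,x}$. Differentiating the Gaussian kernel in $w_q(x)=\int\gamma(y-x)Z_q(y)^{-1}dy$ gives
$$
\nabla^2U_q(x)=I-\operatorname{Cov}(\rho)\preceq I .
$$
The Hessian of $-\log\rho$ is $I+\Gamma_q$. By the Brascamp–Lieb inequality, $\operatorname{Cov}(\rho)\preceq\int(I+\Gamma_q)^{-1}d\rho$.

Differentiating $Z_q$ in $w_q(x)=\mathbb E[1/Z_q(x+\xi)]$ gives instead $\nabla U_q(x)=\int\mu_q\,d\rho$ and $\nabla^2U_q(x)=\int\Gamma_q\,d\rho-\operatorname{Cov}_\rho(\mu_q)$. Together,
$$
\nabla U_q(x)=\int\mu_q\,d\rho,\qquad
\int\Gamma_q(I+\Gamma_q)^{-1}d\rho\preceq\nabla^2U_q(x)\preceq\int\Gamma_q\,d\rho . \tag{4.3}
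$$
The matrix $\Gamma_q(y)$ is positive semidefinite. It is positive definite unless $q$ is supported on an affine hyperplane. ∎

### 4.2 Proof of Theorem 2

We need two lemmas, which are also used later. Their proofs are in Appendix A.

**Lemma 7.** *Let $\alpha\in[0,1)$.*

*(a) If $\mathcal F(q)<\infty$ and $q'=\alpha p_0+\bar\alpha\mathcal Gq$, then $\mathcal F(q')\le\mathcal F(q)-\mathrm{KL}(q'\|q)$.*

*(b) The function $\log h_n+n|x|^2/2$ is convex. If $p_0$ has density at least $a>0$ on $B(x,n^{-1/2})$, then $h_n(x)\le C_dn^{d/2}/a$.*

**Lemma 8.** *Let $\chi_q=(w_q(0)-1)^{1/2}$. With constants depending only on $d$, every $q$ satisfies*
$$
0\le F(q)\le\log w_q(0)\le\chi_q^2,\qquad\int\min(1,|x|^2)\,dq\le C\sqrt{F(q)} . \tag{4.4}
$$
*If $q(B_1)\ge1/2$, the following also hold for $x\in B_1$.*

*(a) We have $c\le w_q(x)\le C$, $\rho_{q,x}(B_1)\ge c$ and $\rho_{q,x}(y)\le Ce^{-|y|^2/4}$.*

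*(b) We have $|w_q(x)-1|+\|\nabla^2U_q(x)\|\le C\chi_q$.*

*(c) If $\int_{B_1}(e\cdot z-u)^2q(dz)\ge v$ for every unit vector $e$ and every $u\in\mathbb R$, then $\nabla^2U_q(x)\succeq cvI$.*

Now let $\alpha=0$. Then $\nu_n=q_n=e^{-V_n}p_0$, where $V_n=\sum_{j<n}U_j$ is convex. Constants in this subsection may depend on $p_0$. The next result localizes $q_n$ up to logarithmic factors.

**Proposition 9.** *Suppose that Assumption 1 holds, and put $r_n=n^{-0.24}$. For large $n$:*

*(a) On $B_1$ we have $c\sqrt{n/\log n}\,I\preceq\nabla^2V_n\preceq C\sqrt{n\log n}\,I$.*

*(b) The function $V_n$ has a global minimizer $b_n$, and $b_n\to0$. For each fixed $j$,*
$$
\int_{|x-b_n|>r_n}(1+|x|)^j\,dq_n=O(e^{-n^{0.01}}).
$$

*(c) Let $\bar x_n$ and $\Sigma_n$ be the mean and covariance of $q_n$. Uniformly on $B_1$,*
$$
\nabla U_n=\bar x_n+O(n^{-0.4}),\qquad\nabla^2U_n=\Sigma_n+O(n^{-0.7}).
$$

#### 4.2.1 Completing the Proof of Theorem 2

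*The profile.* Put $A_n=\nabla^2V_n(0)$. Summing (c) gives $\nabla^2V_n=A_n+O(n^{0.3})$ on $B_1$. By (a), this error is negligible compared with the smallest eigenvalue of $A_n$. Hence, uniformly on $B_1$,
$$
V_n(x)-V_n(b_n)=\tfrac12(1+o(1))\,(x-b_n)^\top A_n(x-b_n).
$$
On $B(b_n,r_n)$ the density of $p_0$ is $(1+o(1))p_0(0)$. The sets $A_n^{1/2}B_{r_n}$ eventually contain every ball, and (b) controls the mass outside $B(b_n,r_n)$. By dominated convergence,
$$
A_n^{1/2}(X_n-b_n)\to\mathcal N(0,I)\quad\text{in total variation and with all moments.} \tag{4.5}
$$

*The width.* By (4.5), $\Sigma_n=A_n^{-1/2}(I+o(1))A_n^{-1/2}$. Since $n^{-0.7}\|A_n\|\to0$, part (c) gives numbers $\epsilon_n\to0$ with
$$
A_n+(1-\epsilon_n)A_n^{-1}\preceq A_{n+1}\preceq A_n+(1+\epsilon_n)A_n^{-1}.
$$
For large $n$, the maps $a\mapsto a+(1\pm\epsilon_n)/a$ are increasing on $[2,\infty)$. So each ordered eigenvalue $a_n$ of $A_n$ satisfies $a_{n+1}=a_n+(1+o(1))/a_n$. Thus $a_{n+1}^2-a_n^2\to2$, and
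$$
A_n=\sqrt{2n}\,(I+o(1)). \tag{4.6}
$$

*The center.* We have $\nabla V_{n+1}(b_n)=\nabla U_n(b_n)$ and $\nabla V_{n+1}(b_{n+1})=0$. Therefore $b_{n+1}=b_n-H_n^{-1}\nabla U_n(b_n)$, where $H_n=\sqrt{2n}(I+o(1))$ is the average of $\nabla^2V_{n+1}$ over the segment between the two points. By (c), (4.5) and (4.6), $\nabla U_n(b_n)=b_n+o(n^{-1/4})$. Hence $\beta_n=n^{1/4}|b_n|$ satisfies
$$
\beta_{n+1}\le\Big(1-\frac1{3\sqrt n}\Big)\beta_n+o(n^{-1/2}).
$$
Since $\sum n^{-1/2}=\infty$, it follows that $\beta_n\to0$. Together with (4.5) and (4.6), this proves the theorem. ∎

#### 4.2.2 Proof of Proposition 9

Choose $\delta\le1/2$ so that the density of $p_0$ lies between two positive constants on $B_{2\delta}$.

**The upper bound in (a).** By Lemma 7(b),
$$
\sum_{j<n}\log w_j(0)=\log h_n(0)\le C\log n .
$$
By Lemma 7(a), $F(q_n)$ is nonincreasing. So (4.4) gives $F(q_n)\to0$, and then $q_n\to\delta_0$ weakly. Parts (a)–(c) of Lemma 8 thus apply for large $n$. In particular $\chi_j$ is bounded, so $\chi_j^2\le C\log w_j(0)$. By the Cauchy–Schwarz inequality, $\sum_{j<n}\chi_j\le C\sqrt{n\log n}$. Lemma 8(b) gives the upper bound.

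**The lower bound in (a).** Put $\eta=(n\log n)^{-1/4}$. Fix a unit vector $e$ and $u\in\mathbb R$. Let $S$ be the intersection of $B_{\delta/2}$ with the slab $\{|e\cdot x-u|<\eta/2\}$. For $x\in S$, the upper bound on $\nabla^2V_n$ gives
$$
h_n(x+\eta e)+h_n(x-\eta e)\ge c\,h_n(x).
$$
Hence $q_n(S+\eta e)+q_n(S-\eta e)\ge c\,q_n(S)$. These two translates are disjoint, lie in $B_\delta$, and avoid the slab.

For large $n$ we have $q_n(B_{\delta/2})\ge1/2$. Whether or not $q_n(S)\le1/4$, the part of $B_1$ outside the slab therefore has mass at least $c$. Lemma 8(c) gives $\nabla^2U_n\succeq c\eta^2I$ on $B_1$. Summing, we get $\nabla^2V_n\succeq\Lambda_nI$ on $B_1$, with $\Lambda_n=c\sqrt{n/\log n}$.

**Part (b).** Let $b_n$ minimize $V_n$ over $B_\delta$. By Lemma 7(b) and part (a),
$$
h_n(x)\le Cn^{d/2}e^{-\Lambda_n|x-b_n|^2/2},\qquad x\in B_\delta .
$$
Thus $q_n(B_\delta\setminus B(b_n,r_n))\to0$. Since $q_n\to\delta_0$, we get $b_n\to0$. So $b_n$ is eventually an interior point, and by convexity a global minimizer. Convexity along rays from $b_n$ now gives
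$$
h_n(x)\le Cn^{d/2}e^{-\Lambda_nr_n|x-b_n|/2}\qquad\text{whenever }|x-b_n|\ge r_n .
$$
Since $\Lambda_nr_n^2=c\,n^{0.02}/\sqrt{\log n}$, integration against $p_0$ proves (b).

**Part (c).** Let $|y|\le\log n$. The ratio $k(x,y)/k(b_n,y)$ is $1+O(r_n\log n)$ on $B(b_n,r_n)$, and it is at most $e^{\log^2n}$ everywhere. Computing moments about $b_n$ and using (b), we obtain
$$
\mu_n(y)=\bar x_n+O(r_n^2\log n),\qquad\Gamma_n(y)=\Sigma_n+O(r_n^3\log n),\qquad\|\Sigma_n\|=O(r_n^2).
$$
In particular $\Gamma_n(I+\Gamma_n)^{-1}=\Gamma_n+O(r_n^4)$ there. By (4.1) and Lemma 8(a), the region $|y|>\log n$ contributes $O(1/n)$ to the integrals in (4.3). This proves (c). ∎

### 4.3 Proof of Theorem 3

We first describe the minimizer and then compare the iterates with it. Both propositions assume Assumption 2 and $\alpha\in(0,1)$.

Integrating over the ball $B(2y/|y|,1)$ shows that $Z_0(y)\ge ce^{|y|}$. Hence
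$$
q\ge\alpha p_0\quad\Longrightarrow\quad w_q(x)\le w_0(x)/\alpha\le Ce^{-|x|}/\alpha . \tag{4.7}
$$

**Proposition 10.** *The functional $\mathcal F$ is weakly lower semicontinuous and has a unique minimizer $q_*$. The function $\Psi:=-\log(\bar\alpha w_*)$ is nonnegative and has a unique minimizer $x_*$. For some $\theta\ge0$,*
$$
(1-\bar\alpha w_*)\,q_*=\alpha p_0,\qquad q_*=h_*p_0+\theta\delta_{x_*},\qquad h_*:=\frac{\alpha}{1-e^{-\Psi}} . \tag{4.8}
$$

**Proposition 11.** *For $n\ge1$,*
$$
\mathcal F(q_n)-\mathcal F(q_*)\le\frac1n\int\log h_n\,dq_* .
$$

#### 4.3.1 Completing the Proof of Theorem 3

**Part (i).** By (4.7), there is a ball outside which $w_n\le1/2$ for all $n$. There, $h_n\le2$ by induction. Inside the ball, $h_n\le Cn^{d/2}$ by Lemma 7(b). Proposition 11 gives the rate $O(n^{-1}\log n)$.

By (4.7) again, $\int e^{|x|}d\nu_n$ is bounded. So $(q_n)$ is tight. Every limit point minimizes $\mathcal F$, and hence $q_n\to q_*$ weakly. It follows that $\nu_n\to\nu_*:=(q_*-\alpha p_0)/\bar\alpha$ weakly, and in $\mathcal W_2$ by the exponential moment bound. Formula (4.8) gives (3.1) with $\kappa=\theta/\bar\alpha$.

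**Part (ii).** If $\theta>0$, then $\Psi(x_*)=0$ by (4.8). Proposition 1 then gives $\Psi(x)\le|x-x_*|^2/2$, so $h_*(x)\ge2\alpha|x-x_*|^{-2}$. This is not integrable against $p_0$ when $d\le2$.

In any dimension, (4.7) gives $\bar\alpha w_*\le(\bar\alpha/\alpha)\sup w_0$. This is less than $1$ when $\alpha$ is close to $1$, and then $\theta=0$.

**Part (iii).** Here constants do not depend on $\alpha$, which is small. The inequality $\bar\alpha w_*(0)\le1$ gives $\chi_*^2\le\alpha/\bar\alpha$. By (4.4),
$$
q_*(\mathbb R^d\setminus B_1)\le C\sqrt\alpha . \tag{4.9}
$$
So Lemma 8(b) applies and gives $1-\bar\alpha w_*\le C\sqrt\alpha$ on $B_1$. Thus $h_*\ge c\sqrt\alpha$ on $B_1$, and $1-\theta=\int h_*dp_0\ge c\sqrt\alpha$.

The same lower bound on $h_*$ allows $v=c\sqrt\alpha$ in Lemma 8(c). So $\nabla^2\Psi\succeq c\sqrt\alpha\,I$ on $B_1$. If $b$ minimizes $\Psi$ over $B_1$, then $\Psi(x)\ge c\sqrt\alpha\,|x-b|^2$ there. Since $h_*\le\alpha(1+1/\Psi)$ and $d\ge3$,
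$$
\int_{B_1}h_*\,dp_0\le\alpha+C\sqrt\alpha\int_{B_1}\frac{dx}{|x-b|^2}\le C\sqrt\alpha .
$$
With (4.9), this shows $1-\theta\asymp\sqrt\alpha$. Finally, $1-\kappa=(1-\theta-\alpha)/\bar\alpha\asymp\sqrt\alpha$. ∎

#### 4.3.2 Proof of Proposition 10

Extend $\mathcal F$ to probability measures on the one-point compactification of $\mathbb R^d$ by setting $k(\infty,y)=0$. Relative entropy is weakly lower semicontinuous. So is $F$, by Fatou's lemma, because $Z_q(y)$ is continuous in $q$ and $-\log Z_q(y)\ge-|y|^2/2$. Since $\mathcal F(p_0)<\infty$, a minimizer $q_*$ exists and has finite value.

It has no mass at infinity, since otherwise conditioning on $\mathbb R^d$ would lower both terms. Relative entropy is convex and $-\log$ is strictly convex, so all minimizers have the same $Z_q$. The function $Z_q$ determines $q*\gamma$, and hence $q$. This proves uniqueness.

Lemma 7(a) forces $q_*=\alpha p_0+\bar\alpha w_*q_*$, which is the first identity in (4.8). Next, for $x\in\mathbb R^d$ and $u\in(0,1)$,
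$$
0\le\mathcal F\big((1-u)q_*+u\delta_x\big)-\mathcal F(q_*)
=-\alpha\log(1-u)-\bar\alpha\,\mathbb E\log\Big(1-u+u\frac{k(x,\xi)}{Z_*(\xi)}\Big).
$$
Divide by $u$ and let $u\downarrow0$. Monotone convergence gives $1-\bar\alpha w_*(x)\ge0$, that is, $\Psi\ge0$.

Since $q_*\ge\alpha p_0$, the function $\Psi$ is strictly convex by Proposition 1, and it tends to infinity by (4.7). It therefore has a unique minimizer $x_*$ and is positive elsewhere. Dividing the first identity in (4.8) by $1-e^{-\Psi}$ away from $x_*$ gives the second. ∎

#### 4.3.3 Proof of Proposition 11

For $x\ne x_*$,
$$
\frac{h_{j+1}(x)}{h_j(x)}=\big(1-\bar\alpha w_*(x)\big)\frac{h_*(x)}{h_j(x)}+\bar\alpha\,\mathbb E\Big[\frac{k(x,\xi)}{Z_*(\xi)}\cdot\frac{Z_*(\xi)}{Z_j(\xi)}\Big].
$$
The weights $1-\bar\alpha w_*(x)$ and $\bar\alpha k(x,y)Z_*(y)^{-1}\gamma(dy)$ have total mass one. By Jensen's inequality,
$$
\log\frac{h_{j+1}(x)}{h_j(x)}\ge\big(1-\bar\alpha w_*(x)\big)\log\frac{h_*(x)}{h_j(x)}+\bar\alpha\,\mathbb E\Big[\frac{k(x,\xi)}{Z_*(\xi)}\log\frac{Z_*(\xi)}{Z_j(\xi)}\Big].
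$$
If $\theta>0$, this also holds at $x_*$ with the first term omitted, because $h_{j+1}/h_j\ge\bar\alpha w_j$ and $\bar\alpha w_*(x_*)=1$. Integrate against $q_*$ and use (4.8):
$$
\int\log\frac{h_{j+1}}{h_j}\,dq_*\ge\alpha\int\log\frac{h_*}{h_j}\,dp_0+\bar\alpha\,\mathbb E\log\frac{Z_*(\xi)}{Z_j(\xi)}=\mathcal F(q_j)-\mathcal F(q_*).
$$
Sum over $j<n$, and use that $\mathcal F(q_j)$ is nonincreasing. ∎

### 4.4 Proof of Proposition 5

In our units, $-\log p_0$ is $m$-strongly convex with $L$-Lipschitz gradient, where $m=m_0\tau$ and $L=L_0\tau$. Put $s^2=\int|x|^2dp_0\le d/m$. The corresponding constants for $p_0^y$ are $m+1$ and $L+1$. Hence, using (4.3),
$$
\frac I{L+1}\preceq\Gamma_0\preceq\frac I{m+1},\qquad\frac I{L+2}\preceq\nabla^2U_0\preceq\frac I{m+1} . \tag{4.10}
$$
In particular, $\mu_0$ is $(m+1)^{-1}$-Lipschitz. Under $p_0*\gamma$ it is a conditional expectation of $\mathbf x_0$, so it has mean zero and $L^2$ norm at most $s$. Since $\mathcal W_2(\gamma,p_0*\gamma)\le s$,
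$$
|\mathbb E\mu_0(\xi)|\le\frac s{m+1},\qquad\|\mu_0\|_{L^2(\gamma)}\le2s . \tag{4.11}
$$
The density $\rho=\rho_{p_0,0}$ is $1$-strongly log-concave, and $\nabla\log(\gamma/\rho)=\mu_0$. So (4.2) gives $\mathcal W_2(\gamma,\rho)\le2s$. By (4.3),
$$
|\nabla U_0(0)|=\Big|\int\mu_0\,d\rho\Big|\le\frac{3s}{m+1} . \tag{4.12}
$$
With (4.10), this gives $\|\nabla U_0\|_{L^2(p_0)}\le4s/(m+1)$. By Proposition 1, $\nu_1=e^{-U_0}p_0$ is $m$-strongly log-concave. Applying (4.2) again gives $\mathcal W_2(p_0,\nu_1)\le4s/(m(m+1))$. ∎

### 4.5 Proof of Theorem 4

We keep the notation of Section 4.4. Constants now depend only on $m_0,L_0,\alpha$, and limits are taken as $d\to\infty$. In our units the covariance $\Sigma$ satisfies $I/L\preceq\Sigma\preceq I/m$ and $\|\Sigma\|_F^2/2\to\lambda$. So $\tau\ge c\sqrt d$ if $\lambda<\infty$, and $d/\tau^2\to\infty$ if $\lambda=\infty$.

By Lemma 7(b), $\log q_n+(L+n)|x|^2/2$ is convex. Hence $q_n(x+u)+q_n(x-u)\ge2q_n(x)e^{-(L+n)|u|^2/2}$. Integrating in $u$ gives the first bound below. The second follows from the case $n=0$, since a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$:
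$$
q_n(x)\le\Big(\frac{L+n}{2\pi}\Big)^{d/2},\qquad p_0(B(x,r))\le\Big(\frac{eLr^2}d\Big)^{d/2}. \tag{4.13}
$$

The main estimate shows that the density part of $q_*$ cannot place much mass on a set that is very unlikely under $p_0$.

**Proposition 12.** *For $d\ge6$, we have $\|h_*\|_{L^2(p_0)}\le2+C(\tau^2/d)\,e^{Cd/\tau^2}$.*

We also need two lemmas, proved in Appendix A. Put $\ell=\log Z_0$.

**Lemma 13.** *If $\lambda<\infty$, then $\ell(\xi)$ is bounded in $L^2$ and converges in law to $\mathcal N(-\lambda/2,\lambda)$.*

**Lemma 14.** *Let $\lambda=\infty$, fix $0<\epsilon<1/(eL_0)$, and put $B=\{|x|^2\le\epsilon d/\tau\}$. If $q=q^{(d)}$ satisfies $\mathcal F(q)\le\mathcal F(q_*)+o(1)$, then $q(B)\to\bar\alpha$.*

#### 4.5.1 Completing the Proof of Theorem 4

**The case $\lambda=\infty$.** Since $1\le\tau^2\le d$ for large $d$, Proposition 12 and (4.13) give
$$
\int_Bh_*\,dp_0\le Ce^{Cd}(eL_0\epsilon)^{d/4}.
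$$
This tends to zero for small fixed $\epsilon$. By Lemma 14, $q_*(B)\to\bar\alpha$. Hence $\theta\ge\bar\alpha-o(1)$ and $\kappa\to1$. The total variation statement follows.

In the rest of the proof $\lambda<\infty$, so $\tau\to\infty$.

**The density part is asymptotically constant.** Since $\Psi\ge0$ and $\nabla^2\Psi\preceq I$, we have $|\nabla\Psi|^2\le2\Psi$. Therefore $v:=1-e^{-\Psi}=\alpha/h_*$ is $1$-Lipschitz. Its mean $\bar v$ under $p_0$ is at least $\alpha$, by Jensen's inequality and $\int h_*dp_0\le1$. By (4.2),
$$
p_0\big(|v-\bar v|>\tau^{-1/4}\big)\le2e^{-c\sqrt\tau}.
$$
Proposition 12 gives $\|h_*\|_{L^2(p_0)}\le C\tau^2$, so this exceptional set has vanishing mass under $h_*p_0$. Thus $\|h_*-\alpha/\bar v\|_{L^1(p_0)}\to0$. Since $\int h_*dp_0=1-\theta$,
$$
\|h_*-(1-\theta)\|_{L^1(p_0)}\to0 . \tag{4.14}
$$
This proves the total variation statement. Both $h_*$ and $1-\theta$ are at least $\alpha$, so it also gives
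$$
\mathrm{KL}(p_0\|q_*)=-\log(1-\theta)+o(1). \tag{4.15}
$$

**Moving the atom to the origin.** By (4.14),
$$
Z_*=\theta k(x_*,\cdot)+(1-\theta)Z_0+R,\qquad\mathbb E|R(\xi)|\to0 .
$$
Removing $R$ lowers $\log Z_*$ by at most $\log(1+|R|/(\alpha Z_0))$. By Lemma 13, this quantity tends to zero in probability. It is at most $|R|/\alpha+|\ell|$, so it is uniformly integrable. Hence
$$
\mathbb E\log Z_*(\xi)\le\mathbb E\log\big(\theta k(x_*,\xi)+(1-\theta)Z_0(\xi)\big)+o(1).
$$
Choose a unit vector $e$ with $x_*\in\mathbb Re$. Let $\xi'$ be $\xi$ with its $e$-coordinate resampled independently. By the Gaussian Poincaré inequality, (4.10) and (4.11),
$$
\mathbb E|\ell(\xi)-\ell(\xi')|^2\le2\,\mathbb E(e\cdot\mu_0(\xi))^2\le\frac{2(s^2+1)}{m^2}\to0 .
$$
So we may replace $Z_0(\xi)$ by $Z_0(\xi')$ above. The variable $k(x_*,\xi)$ has mean one and is independent of $\xi'$. Jensen's inequality gives
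$$
\mathbb E\log Z_*(\xi)\le\mathbb E\log\big(\theta+(1-\theta)Z_0(\xi)\big)+o(1). \tag{4.16}
$$

**A scalar minimization.** For $u\in[0,1)$, let
$$
\Phi_d(u):=\mathcal F\big(u\delta_0+(1-u)p_0\big)=-\alpha\log(1-u)-\bar\alpha\,\mathbb E\log\big(u+(1-u)e^{\ell(\xi)}\big).
$$
By (4.15) and (4.16),
$$
\Phi_d(\theta)\le\mathcal F(q_*)+o(1)\le\inf\Phi_d+o(1).
$$
Define $\Phi$ in the same way, with $e^{\ell(\xi)}$ replaced by $\zeta=e^{\sqrt\lambda N-\lambda/2}$. The integrand in $\Phi_d$ is at most $|\ell|$ in absolute value. So Lemma 13 gives $\Phi_d(u_d)\to\Phi(u)$ whenever $u_d\to u\in[0,1)$.

Since $\theta\in[0,\bar\alpha]$ and $\Phi$ is strictly convex, $\theta$ converges to the unique minimizer of $\Phi$. A direct computation gives
$$
(1-u)\Phi'(u)=1-\mathbb E\frac{\bar\alpha}{u+(1-u)\zeta} .
$$
Thus $\Phi'(0)=1-\bar\alpha e^\lambda$ and $\Phi'(\bar\alpha)>0$. The minimizer is $0$ if $\bar\alpha e^\lambda\le1$. Otherwise it is the unique zero of $\Phi'$ in $(0,\bar\alpha)$. Since $\theta=\bar\alpha\kappa$, this proves (i) and (ii). ∎

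#### 4.5.2 Proof of Proposition 12

Let $b$ minimize $U_0$. By (4.10) and (4.12), $|b|^2\le Cd/\tau$. Since $\int e^{-U_0}dp_0=1$, Jensen's inequality gives
$$
0\le\int U_0\,dp_0\le U_0(b)+\frac{s^2+|b|^2}{2(m+1)} .
$$
Together with (4.10), this shows
$$
U_0(x)\ge-Cd/\tau^2+c|x-b|^2/\tau . \tag{4.17}
$$

Next we transfer curvature from $p_0$ to $q_*$. Since $q_*\ge\alpha p_0$, we have $q_*^y\ge\omega(y)\,p_0^y$, where $\omega=\alpha Z_0/Z_*\le1$. Hence $\Gamma_*\succeq\omega\Gamma_0\succeq\omega I/(L+1)$, and (4.3) gives
$$
\nabla^2\Psi(x)\succeq\frac I{L+2}\int\omega\,d\rho_{*,x} .
$$
By the Cauchy–Schwarz inequality,
$$
\int\omega\,d\rho_{*,x}=\frac\alpha{w_*(x)}\,\mathbb E\frac{Z_0(x+\xi)}{Z_*(x+\xi)^2}\ge\frac{\alpha\,w_*(x)}{w_0(x)} .
$$
On the convex set $\{\Psi\le1\}$ we have $w_*\ge1/e$. So (4.17) gives $\nabla^2\Psi\succeq c\tau^{-1}e^{-Cd/\tau^2}I$ there. If this set is nonempty, it contains $x_*$. Therefore, for all $x$,
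$$
\Psi(x)\ge\min\big\{1,\ c\tau^{-1}e^{-Cd/\tau^2}|x-x_*|^2\big\}.
$$
It follows that
$$
h_*\le1+1/\Psi\le2+C\tau e^{Cd/\tau^2}|x-x_*|^{-2}.
$$
By (4.13), the variable $d/(eL|x-x_*|^2)$ exceeds $u$ with $p_0$-probability at most $u^{-d/2}$. For $d\ge6$, this gives $\big\||x-x_*|^{-2}\big\|_{L^2(p_0)}\le C\tau/d$, which completes the proof. ∎

### 4.6 Proof of Proposition 6

The bound for $p_0$ is contained in (4.13). Let $\hat x$ be the mode of $p_0$. Strong convexity and integration by parts give $\int|x-\hat x|^2dp_0\le d/m$, so $|\hat x|^2\le d/m$. Moreover,
$$
p_0(x)\ge(m/2\pi)^{d/2}e^{-L|x-\hat x|^2/2}.
$$
With (4.13), we obtain
$$
\log h_n(x)\le Cd\log(2+n)+C\tau|x|^2 .
$$
Since $d/\tau^2\ge1$ for large $d$, (4.17) and $w_*\le w_0/\alpha$ show that $w_*\le1/2$ when $|x|^2>Cd/\tau$. In that region $q_*\le2p_0$ by (4.8). Hence $\int|x|^2dq_*\le Cd/\tau$, and Proposition 11 gives
$$
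\mathcal F(q_n)-\mathcal F(q_*)\le\frac{Cd\log(2+n)}n\to0 .
$$
For small $\epsilon$, Lemma 14 gives $q_n(B)\to\bar\alpha$, while $p_0(B)\to0$. By (2.2), $\nu_n(B)\to1$. Larger values of $\epsilon$ follow by monotonicity. ∎

## 5 Conclusion and Future Work

The error from the prior (1.3) is small in one run of a diffusion model, but it is always a log-concave reweighting, and under retraining these reweightings accumulate. Without real data they produce a universal Gaussian collapse at rate $n^{-1/4}$. With real data they can produce a single atom in dimension three and higher. For centered, smooth, strongly log-concave data in high dimension, the atom appears at the sharp threshold (1.5).

Our model is idealized: scores are exact and training sets are infinite. The collapse is driven by the growth of initially rare regions, so its speed with finite training sets will depend on how the learned score generalizes. Discretization and early stopping add errors of their own, which may smooth the atom. The results are also specific to the prior (1.3). For the stationary prior of a VP model, the weight in (2.1) need not be log-concave. Finally, in fixed dimension $d\ge3$ we show condensation for small $\alpha$ and its absence for $\alpha$ near one, but we do not prove that a single critical value separates the two regimes.

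## Appendix A. Additional Technical Proofs

### A.1 Proof of Lemma 7

(a) If $\alpha>0$, finiteness of $\mathcal F(q)$ implies $p_0\ll q$. So in all cases $r=dq'/dq$ exists. The negative part of $\log r$ is integrable under $q'$, because $r\log r\ge-1/e$. By Jensen's inequality,
$$
F(q)-F(q')=\mathbb E\log\int r\,dq^\xi\ge\mathbb E\int\log r\,dq^\xi=\int\log r\,d(\mathcal Gq).
$$
If $\alpha>0$, we also have $\mathrm{KL}(p_0\|q)-\mathrm{KL}(p_0\|q')=\int\log r\,dp_0$. Adding with weights $\bar\alpha$ and $\alpha$ gives
$$
\mathcal F(q)-\mathcal F(q')\ge\int\log r\,dq'=\mathrm{KL}(q'\|q).
$$

(b) Sums and products of log-convex functions are log-convex. By Proposition 1, $w_ne^{|x|^2/2}$ is log-convex. By induction, so is $h_ne^{n|x|^2/2}$. Hence
$$
h_n(x+u)+h_n(x-u)\ge2e^{-n|u|^2/2}h_n(x).
$$
Integrate over $|u|\le n^{-1/2}$ and use $\int h_ndp_0=1$. ∎

### A.2 Proof of Lemma 8

Write $Z=Z_q(\xi)$. Jensen's inequality gives $0\le F(q)\le\log\mathbb E[1/Z]=\log w_q(0)\le\chi_q^2$. By Pinsker's inequality,
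$$
2^{-d/2}\int\big(1-e^{-|x|^2/4}\big)dq=\mathbb E\big[(1-Z)e^{-|\xi|^2/2}\big]\le\mathbb E|1-Z|\le\sqrt{2F(q)} .
$$
This proves (4.4). Part (a) follows from (4.1) with $R=1$.

(b) For $x\in B_1$, the derivatives of $k(x,y)$ in $x$ of order at most two are bounded by $Ce^{2|y|}$. We have
$$
w_q(x)-1=\mathbb E\big[k(x,\xi)(1/Z-1)\big],\qquad\mathbb E\big[Z(1/Z-1)^2\big]=\chi_q^2 .
$$
By the Cauchy–Schwarz inequality and (4.1), $w_q-1$ and its first two derivatives are bounded on $B_1$ by
$$
C\big(\mathbb E[e^{4|\xi|}/Z]\big)^{1/2}\chi_q\le C\chi_q .
$$
Since $w_q\ge c$ and $\chi_q\le C$ by (a), the bound on $\nabla^2U_q$ follows.

(c) Necessarily $v\le1$. For $y\in B_1$, the density of $q^y$ with respect to $q$ is at least $e^{-2}$ on $B_1$. So $\Gamma_q(y)\succeq e^{-2}vI$. Now use (4.3) and $\rho_{q,x}(B_1)\ge c$. ∎

### A.3 Proof of Lemma 13

Recall that $m\ge c\sqrt d$. Let $e$ be a unit vector, $M$ a symmetric matrix, and $X\sim p_0^y$. Then
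$$
\langle\partial_e\Gamma_0(y),M\rangle=\operatorname{Cov}\big(e\cdot X,\ (X-\mu_0(y))^\top M(X-\mu_0(y))\big).
$$
By the Poincaré inequality in (4.2), the two variances are at most $1/m$ and $4\|M\|_F^2/m^2$. Hence
$$
\|\partial_e\Gamma_0\|_F\le2m^{-3/2},\qquad\|\nabla^3\ell\|_F^2\le4d/m^3\to0 . \tag{A.1}
$$
Put $\bar\Gamma=\mathbb E\Gamma_0(\xi)$. The Hermite expansion of $\ell$ reads
$$
\ell(\xi)=\mathbb E\ell(\xi)+\mathbb E[\mu_0(\xi)]\cdot\xi+\tfrac12\big(\xi^\top\bar\Gamma\xi-\operatorname{tr}\bar\Gamma\big)+R_3,\qquad\mathbb ER_3^2\le\mathbb E\|\nabla^3\ell(\xi)\|_F^2 .
$$
The linear term and $R_3$ tend to zero in $L^2$, by (4.11) and (A.1).

We next compare $\bar\Gamma$ with $\Sigma$. The law of total covariance gives
$$
\Sigma=\int\Gamma_0\,d(p_0*\gamma)+\operatorname{Cov}_{p_0*\gamma}(\mu_0).
$$
By (4.10), $p_0*\gamma$ is $m/(m+1)$-strongly log-concave and $\mu_0$ is $(m+1)^{-1}$-Lipschitz. So the last term is at most $I/m^2$. By (A.1) and $\mathcal W_2(\gamma,p_0*\gamma)\le\sqrt{d/m}$, the first term is within $2\sqrt d/m^2$ of $\bar\Gamma$ in Frobenius norm. Thus $\|\bar\Gamma-\Sigma\|_F\le3\sqrt d/m^2\to0$.

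The quadratic term therefore has variance $\|\bar\Gamma\|_F^2/2\to\lambda$. It is a sum of independent centered chi-square variables with coefficients at most $1/m$. By Lyapunov's central limit theorem, it converges in law to $\mathcal N(0,\lambda)$; the case $\lambda=0$ is immediate. So $\ell(\xi)-\mathbb E\ell(\xi)$ is bounded in $L^2$ and has this limit.

It remains to find the mean. Let $X,X'\sim p_0$ and $\xi$ be independent. Using the exponential bound in (4.2) twice,
$$
\mathbb EZ_0(\xi)^2=\mathbb Ee^{X\cdot X'}\le\mathbb Ee^{|X|^2/(2m)}=\mathbb Ee^{X\cdot\xi/\sqrt m}\le(1-m^{-2})^{-d/2}\le C .
$$
So $e^{\ell(\xi)}$ is uniformly integrable, and it has mean one. The numbers $\mathbb E\ell(\xi)$ are nonpositive. If a subsequence tends to $a\in[-\infty,0]$, then $e^{a+\lambda/2}=1$. Hence $\mathbb E\ell(\xi)\to-\lambda/2$. ∎

### A.4 Proof of Lemma 14

Put $H=-\alpha\log\alpha-\bar\alpha\log\bar\alpha$. Then
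$$
\mathcal F(q_*)\le\mathcal F(\alpha p_0+\bar\alpha\delta_0)\le H .
$$
Let $D=\{|y|^2\le d+\epsilon d/(2\tau)\}$. The variable $|x+\xi|^2$ has mean $d+|x|^2$ and variance $2d+4|x|^2$. Since $d/\tau\gg\sqrt d$, Chebyshev's inequality gives
$$
\gamma(D)\to1,\qquad\sup_{x\notin B}\mathbb P(x+\xi\in D)\to0 .
$$
Hence $(q*\gamma)(D)\le q(B)+o(1)$. Also $p_0(B)\to0$ by (4.13).

Take a subsequence along which $q(B)\to u$. Apply the data processing inequality to the two terms of $\mathcal F$, using the indicators of $B$ and $D$ respectively. By lower semicontinuity of relative entropy,
$$
H\ge\liminf\mathcal F(q)\ge-\alpha\log(1-u)-\bar\alpha\log u .
$$
The right side exceeds $H$ unless $u=\bar\alpha$. ∎
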